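# Bayesian inference in network epidemics: identifiability from a single binary sentinel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a disease that is endemic on an unknown network, and a test at one node that reports only whether the local prevalence exceeds an unknown threshold. Under the linear noise approximation such data leave the parameters unidentified, even for one isolated population. We prove that the opposite holds for the nonlinear dynamics. In a class of diffusions containing a stochastic SIS-model with directed contacts and movements, the law of the binary record determines the whole part of the network from which the tested node can be reached: its size, its graph, and all rates and noise levels. It also determines the response curve of the test. This is true at every parameter value, provided the sampling times are slightly irregular. For a sharp threshold, the exact posterior contracts at a polynomial rate. On a given graph and at almost every parameter, the rate is $\sqrt{\log N/N}$, also on fine uniform grids.

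## 1. Introduction

Routine surveillance often returns a single bit. A pooled sample from a herd or a sewage plant tests positive or negative, while the populations that feed infection into that site are never tested. Before fitting a network model to such a record, one would like to know how much of the model the record can determine.

Bronstein, Engblom and Marin [5] studied this question after replacing the epidemic by an Ornstein–Uhlenbeck process and the likelihood by a pseudo-likelihood. They showed that threshold data identify just two parameter combinations, and that uncertainty about the threshold is never resolved. They examined nonlinear dynamics, and networks observed at sentinel nodes, by simulation. The present paper treats the nonlinear network problem with the exact likelihood.

For Gaussian processes, a threshold record determines the autocorrelation and the standardized threshold; see [21] for the classical centered case. For scalar diffusions, excursion lengths and exit times lead to inverse Sturm–Liouville problems [3, 17], and sharp rates for exit data have been obtained recently [19]. These methods are one-dimensional. Finite Markov chains observed through a partition are in general not identifiable [9]. For stochastic differential equations (SDEs) with hidden coordinates, identifiability has been analyzed in linear and in near-linear two-dimensional systems, with the remaining coordinates observed exactly [6, 11]. Nonlinearity is known to help in deterministic networks driven by known inputs [1, 8, 22]. We know of no earlier result that recovers a hidden stochastic network from passive binary data.

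Our main result is a necessary and sufficient condition for two networks to produce binary records with the same law. Their tests must agree, and their parts upstream of the sentinel must agree up to renaming. The networks may have different sizes, cycles and symmetries, and neither genericity nor reversibility is assumed.

The proof has two parts. First, the pattern of threshold crossings over short times is shown to determine all mixed moments of certain differential operators acting on the hidden nodes. This resembles boundary determination in the conductivity problem [16]. It uses conditioning on the signs of a Brownian motion, as in [2], and Chen's identity for iterated integrals [7]. Second, these moments are shown to force a matching of the hidden nodes. Here we use the complex poles of the logistic function, an idea exploited by Fefferman for feed-forward neural nets [8].

The model is set up in §2, and the short-time analysis is carried out in §3. The main results, Theorems 4.6 and 4.7, are proved in §4. Posterior convergence is the subject of §5. In §6 we specialize to the SIS-model and compare with the linear noise approximation, and §7 discusses the limits of the results.

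## 2. The network diffusion

This section defines the dynamics and the data, and establishes the regularity needed later.

### 2.1. Disease spread over a network

The nodes are $0,\dots,n$. Node $0$ is the *sentinel* and the others are *hidden*. The prevalences $X_i\in(0,1)$ solve the Itô SDE
$$
\begin{aligned}
dX_i&=f_i(X)\,dt+\sigma_iX_i(1-X_i)\,dW_i,\\
f_i(x)&=\lambda_i(1-x_i)-\eta_ix_i+\beta_ix_i(1-x_i),
\end{aligned}\tag{2.1}
$$
with independent Brownian motions $W_i$ and constants $\sigma_i>0$. Here $\lambda_i,\eta_i,\beta_i$ are real polynomials, of any degree, in the variables $(x_j)_{j\ne i}$. We require only that $\lambda_i,\eta_i>0$ on the closed unit cube. Any such system is called a *model*.

The main example is the Susceptible-Infected-Susceptible (SIS) model with imports $\alpha_i>0$, recovery rates $\gamma_i>0$, contact rates $\beta_{ij}\ge0$ and movement rates $m_{ij}\ge0$:
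$$
f_i(x)=(1-x_i)\Big(\alpha_i+\sum_j\beta_{ij}x_j\Big)-\gamma_ix_i+\sum_{j\ne i}m_{ij}(x_j-x_i).\tag{2.2}
$$
It has $\lambda_i=\alpha_i+\sum_{j\ne i}(\beta_{ij}+m_{ij})x_j$, $\eta_i=\gamma_i+\sum_{j\ne i}m_{ij}(1-x_j)$ and $\beta_i=\beta_{ii}$. The drift extends that of [18]. The noise is that of [14] and represents a fluctuating local contact rate.

Write $j\to i$ if $j\neq i$ and $f_i$ depends on $x_j$. The sentinel and the nodes with a directed path to it form a closed subsystem, the *reduced model*. A *flip* of a hidden node is the substitution $x_j\mapsto1-x_j$, which preserves the class (2.1).

**Definition 2.1.** Two models are *equivalent* if their reduced models coincide after relabeling hidden nodes and flipping some of them.

Put $z_i=\log(x_i/(1-x_i))$ and $u_i=e^{-z_i}$. Itô's formula gives $dz_i=b_i\,dt+\sigma_i\,dW_i$, where
$$
b_i=\lambda_iu_i-\eta_iu_i^{-1}+\zeta_i+\sigma_i^2(x_i-\tfrac12),\qquad \zeta_i=\lambda_i-\eta_i+\beta_i.\tag{2.3}
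$$
Given a level $c\in(0,1)$, let $\kappa=(1-c)/c$ and
$$
y_0=r=(z_0+\log\kappa)/\sigma_0,\qquad y_i=z_i/\sigma_i\quad(i\ge1).
$$
Then $x_0\ge c$ means $r\ge0$, and the generator is
$$
L=\tfrac12\Delta+B\cdot\nabla,\qquad B_i=b_i/\sigma_i .
$$
Gradients are always taken in $y$. The transition semigroup is denoted by $P_t$.

A *parametric family* $\Theta$ is a finite disjoint union of connected open subsets of Euclidean spaces. On each of them $n$ is fixed, and the vector consisting of the coefficients of $f$, of $\sigma$ and of $c$ is an injective affine function of $\theta$. The SIS-models on all directed graphs up to a given size form such a family.

**Lemma 2.1** (*Ergodicity*). *Every model has a unique stationary law $\mu$. In the coordinates $y$ it has a positive continuous density and all exponential moments, and*
$$\sup_y\|P_t(y,\cdot)-\mu\|_{TV}\le Ce^{-t/C}.$$
*In a parametric family the bounds are locally uniform in $\theta$.*

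*Proof.* Inside the cube, $dX_i=\lambda_i\,dt+X_i(a\,dt+a'\,dW_i)$ with bounded adapted $a,a'$. If $\mathcal E$ is a positive solution of the homogeneous equation, then
$$X_i(t)\ge(\min\lambda_i)\int_0^t\mathcal E_t/\mathcal E_{t'}\,dt'.$$
The same argument applies to $1-X_i$, with $\eta_i$ in place of $\lambda_i$. Thus the boundary is never reached. By Jensen's inequality, all moments of $u_i^{\pm1}$ at time $1$ are bounded uniformly in the starting point. In particular, $y(1)$ lies in a fixed ball with probability at least $1/2$.

From this ball, the transition density at time $1$ is bounded below on the unit ball, by ellipticity. This is Doeblin's condition, and the claims follow. Continuity and positivity of the stationary density are standard for elliptic $L$. ∎

### 2.2. Sampling

We assume endemic conditions, $X(0)\sim\mu$. A *test* is a nondecreasing, nonconstant function $s:(0,1)\to[0,1]$. At times $0=t_0<t_1<\cdots$ it returns conditionally independent bits
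$$Y_k\sim\mathrm{Bernoulli}\big(s(X_0(t_k))\big).$$
The *sharp test* is $s=\mathbf 1_{[c,1)}$.

The gaps $t_k-t_{k-1}$ are recorded, i.i.d. with finite mean, and independent of $X$. Sampling is called *irregular* if the support of the gap distribution has an accumulation point in $(0,\infty)$. Weekly sampling with an arbitrarily small continuous jitter qualifies.

Viewing $s$ as a function of the state, the law of the data is described by the correlation functions
$$
\mathcal C(h_1,\dots,h_m)=\mu\big(sP_{h_1}s\cdots P_{h_m}s\big),\qquad m\ge0 .
$$

**Proposition 2.2** (*Analyticity*). *The correlation functions are real analytic on $(0,\infty)^m$. For the sharp test in a parametric family, they are jointly analytic in $(\theta,h_1,\dots,h_m)$.*

*Proof.* Use the coordinates $v_i=\sigma_iy_i$, with $\partial_i=\partial/\partial v_i$. Put $\Phi=\sum_i\cosh v_i$, $\mathcal H=L^2(e^{-\delta\Phi}dv)$ and $\mathcal V=\{g:\Phi g,\partial_ig\in\mathcal H\}$. The embedding $\mathcal V\subset\mathcal H$ is compact, and $C_c^\infty$ is dense in $\mathcal V$. The form of $-L$ is
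$$
\mathfrak a(g,\tilde g)=\sum_i\Big(\tfrac12\sigma_i^2\langle\partial_ig,\partial_i\tilde g\rangle-\langle e_i\partial_ig,\tilde g\rangle\Big),\qquad e_i=b_i+\tfrac12\delta\sigma_i^2\sinh v_i .
$$
Integration by parts gives
$$
2\operatorname{Re}\mathfrak a(g,g)=\sum_i\Big(\sigma_i^2\|\partial_ig\|^2+\big\langle(\partial_ie_i-\delta e_i\sinh v_i)g,g\big\rangle\Big).
$$
By (2.3), $|e_i|+|\partial_ie_i|\le C\Phi$ and $-\sum_ib_i\sinh v_i\ge\Phi^2/C-C$. For small $\delta>0$, the form is therefore bounded on $\mathcal V$, and coercive after adding a multiple of $\|g\|^2$. It also extends holomorphically to nearby complex $\theta$. A closed sectorial form with fixed domain and holomorphic dependence on $\theta$ generates a semigroup that is jointly analytic in $\theta$ and $t>0$ [15, Chs. VII and IX].

This semigroup is $P_t$. Indeed, for bounded smooth $g$ and large $a$, the function $R=\int_0^\infty e^{-at}P_tg\,dt$ is a bounded smooth solution of $(a-L)R=g$. Testing against $\chi^2R$, with cutoffs $\chi\uparrow1$, shows that $R\in\mathcal V$. Hence the two resolvents agree.

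The resolvent is compact and $L1=0$. Every element of the kernel of the adjoint defines a finite invariant complex measure, which is a multiple of $\mu$ by Lemma 2.1. By the Fredholm alternative and $\mu(1)\ne0$, the eigenvalue $0$ is algebraically simple, with eigenprojection $g\mapsto\mu(g)1$. So $\mu$ is a bounded functional on $\mathcal H$, analytic in $\theta$. Finally, multiplication by $s$ is bounded on $\mathcal H$, and for the sharp test it does not depend on $\theta$. ∎

## 3. Binary measurements over short times

Here we extract information from the continuous record $(\mathbf 1_{r_t\ge0})_{t\ge0}$. Over a short time the sentinel behaves like a Brownian motion, with corrections that involve the hidden nodes. We show that the signs of the path separate these corrections at every order.

### 3.1. An expansion at the threshold

Let $\xi=(x_1,\dots,x_n)$ and write $L=\frac12\partial_r^2+B_0\partial_r+H(r)$, where $H(r)$ differentiates only in $\xi$. With $\varphi(r,\xi)=\int_0^rB_0(r',\xi)\,dr'$ we have
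$$
e^{\varphi}Le^{-\varphi}=\tfrac12\partial_r^2+A(r),\qquad A(r)=e^{\varphi}H(r)e^{-\varphi}-\tfrac12(B_0^2+\partial_rB_0).\tag{3.1}
$$
Let $A_k$ be the $k$th Taylor coefficient of $A(r)$ at $r=0$. It is a differential operator in $\xi$ with polynomial coefficients. For a word $\mathbf k=(k_1,\dots,k_m)$ of nonnegative integers, possibly empty, and a path $w$, put
$$
|\mathbf k|=\sum_j(k_j+2),\qquad A_{\mathbf k}=A_{k_1}\cdots A_{k_m},\qquad I_{\mathbf k}(w)=\int_{0<t_1<\dots<t_m<1}w_{t_1}^{k_1}\cdots w_{t_m}^{k_m}\,dt .
$$

For $g$ smooth on $\mathbb R\times[0,1]^n$, let $\varrho_g(r)$ be the density of the image of $g\mu$ under the coordinate $r$. Stationarity, applied to $\chi(r)g$ with $\chi\in C_c^\infty$, gives
$$
\tfrac12\varrho_g''=\varrho'_{\partial_rg+B_0g}-\varrho_{Lg}
$$
in the sense of distributions. By induction on the number of derivatives, all $\varrho_g$ are smooth. For $g=g(\xi)$ define $\omega(g)=\varrho_g(0)$. Since $\mu$ has a positive continuous density,
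$$
\omega(g^2)>0\quad\text{for every nonzero polynomial }g.\tag{3.2}
$$

Let $\mathbb W$ be the law of Brownian motion on $[0,1]$ with Lebesgue measure as initial distribution, restricted to paths that change sign. It is a finite measure under which $\sup|w|$ has all moments.

**Lemma 3.1** (*Short-time expansion*). *There are numbers $\nu(a,\mathbf k,b)$, with $\nu(0,\mathbf k,0)=\omega(A_{\mathbf k}1)$, for which the functionals*
$$
\Psi_p(w)=\sum_{a+|\mathbf k|+b=p}\nu(a,\mathbf k,b)\,w_0^a\,I_{\mathbf k}(w)\,w_1^b\tag{3.3}
$$
*have the following property. If $F$ is bounded, measurable and zero on paths without a sign change, then for every $M$,*
$$
\mathbb E\,F\big((\varepsilon^{-1}r_{\varepsilon^2t})_{t\le1}\big)=\sum_{p\le M}\varepsilon^{p+1}\,\mathbb W(F\Psi_p)+O(\varepsilon^{M+2}).
$$

*Proof.* The drift $B_0$ is bounded for $|r|\le1$. Hence the probability that $r$ visits both $0$ and $\{|r|\ge1\}$ during $[0,\varepsilon^2]$ is smaller than any power of $\varepsilon$. We may therefore keep the initial law $\mu$ and multiply $B_0$ by a smooth cutoff in $r$ equal to one on $[-1,1]$. Now $\varphi$ and the coefficients of $A(r)$ are bounded with all their derivatives, and the $A_k$ are unchanged.

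By Girsanov's theorem we may let $r$ evolve as a Brownian motion independent of $W_1,\dots,W_n$, at the price of the weight $\exp(\int B_0\,dr-\frac12\int B_0^2\,dt)$. By Itô's formula this weight equals $e^{\varphi(r_t,\xi_t)-\varphi(r_0,\xi_0)}Z_t$, where
$$
Z_t=\exp\Big(-\sum_{j\ge1}\int_0^t\partial_{y_j}\varphi\,dW_j-\int_0^t\big(H\varphi+\tfrac12\partial_rB_0+\tfrac12B_0^2\big)\,dt'\Big).
$$
Condition on the whole path of $r$, and put $T_tg(\xi_0)=\mathbb E[Z_tg(\xi_t)\mid r,\xi_0]$. Then $\|T_tg\|_\infty\le e^{Ct}\|g\|_\infty$, and Itô's formula gives
$$
T_tg=g+\int_0^tT_{t'}A(r_{t'})g\,dt'.
$$
Iterate this identity with $t=\varepsilon^2$ and $g=e^{\varphi(r_t,\cdot)}$, and Taylor expand in $r$. Let $w$ be the rescaled path and $g_b$ the $b$th Taylor coefficient of $e^\varphi$. Uniformly in $\xi_0$, we obtain
$$
T_tg=\sum_{|\mathbf k|+b\le M}\varepsilon^{|\mathbf k|+b}I_{\mathbf k}(w)\,w_1^b\,A_{\mathbf k}g_b+O\big(\varepsilon^{M+1}(1+\sup|w|)^{C}\big).
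$$

Multiply by $F(w)e^{-\varphi(r_0,\xi_0)}$ and take expectations. Integration against $\mu$ turns $e^{-\varphi}A_{\mathbf k}g_b$ into $\varrho_{e^{-\varphi}A_{\mathbf k}g_b}(\varepsilon w_0)\,\varepsilon\,dw_0$. Expand this density at $0$, and call its $a$th Taylor coefficient $\nu(a,\mathbf k,b)$. The remainders are $O(\varepsilon^{M+2})$, because the densities are smooth on $[-1,1]$, the region $|r_0|>1$ is negligible, and $\mathbb W$ has all moments. Since $\varphi(0,\cdot)=0$, we have $g_0=1$ and $\nu(0,\mathbf k,0)=\omega(A_{\mathbf k}1)$. ∎

### 3.2. Information in the signs

Let $\mathcal G$ be the $\sigma$-field generated by the variables $\mathbf 1_{w_t\ge0}$.

**Lemma 3.2** (*Separation by signs*). *Let $\Psi$ be any functional of the form (3.3). If $\mathbb W(\Psi\mid\mathcal G)=0$, then $\nu(0,\mathbf k,0)=0$ for all words with $|\mathbf k|=p$.*

*Proof.* Up to null sets, $\mathcal G$ records the zero set of $w$ and the sign on each complementary interval. We use the excursion decomposition of Brownian motion [20, Ch. XII]. Given $\mathcal G$, the restrictions of $w$ to these intervals are independent. An interval with length $q^2$ and sign $\operatorname{sgn}q$ carries the path $q\,e(\cdot/q^2)$, where the law of the positive process $e$ does not depend on $q$. For inner intervals $e$ is a normalized excursion, and for the last interval it is a meander. For the first it is a reversed meander, since $\mathbb W$ is invariant under time reversal.

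Fix $m\ge0$ and nonzero reals $q_0,\dots,q_{m+1}$. Concatenate an initial piece, $m$ excursions and a final piece, independent and with these parameters. Let $\mathcal P(q)$ be the mean of $\Psi$ for this path, the integrals being taken over its whole duration. Splitting the integrals at the junctions shows that $\mathcal P$ is a homogeneous polynomial of degree $p$.

Suppose that $\sum q_j^2=1$. Consider the event that the first interval, some $m$ inner intervals and the last interval have, in this order, the signs of the $q_j$ and lengths within $\delta$ of the $q_j^2$. This event lies in $\mathcal G$ and has positive measure, since Wiener measure has full support. On it the other intervals have total length $O(\delta)$, and the conditional moments of $w_t$ are uniformly bounded. Hence $\mathbb W(\Psi\mid\mathcal G)=\mathcal P(q)+O(\delta)$ there. It follows that $\mathcal P(q)=0$, and by homogeneity $\mathcal P\equiv0$.

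Now set $q_0=q_{m+1}=0$, which removes all terms with $a>0$ or $b>0$. Work with formal series in noncommuting letters $\mathsf a_0,\mathsf a_1,\dots$. Define a linear functional by $\ell(\mathsf a_{\mathbf k})=\nu(0,\mathbf k,0)$ if $|\mathbf k|=p$, and $\ell(\mathsf a_{\mathbf k})=0$ otherwise. With $e$ the normalized excursion, put
$$
E(q)=\sum_{\mathbf k}q^{|\mathbf k|}\,\mathbb E[I_{\mathbf k}(e)]\,\mathsf a_{\mathbf k}=\sum_jq^jE_j .
$$
By Chen's identity and independence,
$$0=\mathcal P(0,q_1,\dots,q_m,0)=\ell\big(E(q_1)\cdots E(q_m)\big).$$
Thus $\ell$ vanishes on all products of the $E_j$. But
$$
E_{k+2}=\Big(\mathbb E\int_0^1e_t^k\,dt\Big)\mathsf a_k+\text{a polynomial in }\mathsf a_0,\dots,\mathsf a_{k-1},
$$
and the first coefficient is positive. By induction on $k$, every $\mathsf a_k$ is a polynomial in the $E_j$. Hence $\ell=0$. ∎

**Theorem 3.3** (*Threshold moments*). *If the records $(\mathbf 1_{X_0(t)\ge c})_{t\ge0}$ and $(\mathbf 1_{X_0'(t)\ge c'})_{t\ge0}$ of two models have the same law, then*
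$$\omega(A_{\mathbf k}1)=\omega'(A'_{\mathbf k}1)\quad\text{for every word }\mathbf k.$$

*Proof.* By Lemma 3.1, $\mathbb W(F\Psi_p)=\mathbb W(F\Psi_p')$ for all $p$ and all bounded $\mathcal G$-measurable $F$. Apply Lemma 3.2 to $\Psi_p-\Psi_p'$. ∎

## 4. Identifiability from surveillance data

We now pass from threshold moments to the network. Throughout §§4.1–4.3 we fix two reduced models, with levels $c$ and $c'$, whose continuous records have the same law. Primes refer to the second model. In §4.1 we pair up functions of the two states. This pairing is used to match nodes in §4.2 and dynamics in §4.3. Discrete sampling and unknown tests are treated in §4.4.

### 4.1. Paired functions

For a node $i$ of any model, define the operators
$$D_i=\partial_{y_i}+B_i,\qquad M_i=L-\tfrac12D_i^2,$$
and the following polynomials in $(x_j)_{j\ne i}$:
$$
G_i^0=|\nabla\zeta_i|^2,\qquad G_i^+=|\nabla\lambda_i|^2-\sigma_i^2\lambda_i^2,\qquad G_i^-=|\nabla\eta_i|^2-\sigma_i^2\eta_i^2 .
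$$

**Lemma 4.1** (*Coupling terms*).

*(a) We have $G_i^-\ne0$. If $j\to i$, then at least one of $G_i^0,G_i^+,G_i^-$ depends on $x_j$.*

*(b) Let $\psi_i=(\zeta_iz_i-\lambda_iu_i-\eta_iu_i^{-1})/\sigma_i^2$. Then $e^{\psi_i}D_ie^{-\psi_i}=\sigma_i(\partial_{z_i}+x_i-\frac12)$, and*
$$
e^{\psi_i}M_ie^{-\psi_i}=\frac{z_i^2G_i^0+u_i^2G_i^++u_i^{-2}G_i^-}{2\sigma_i^4}+R_i.\tag{4.1}
$$
*Here $R_i$ is a finite sum of terms, each the product of one of the functions $x_i^a$, $z_ix_i^a$ $(a\ge0)$, $u_i^{\pm1}$, $z_iu_i^{\pm1}$ with an operator involving only the other variables.*

*Proof.* (a) Let a polynomial $g$ have degree $d\ge1$ in $x_j$. In
$$|\nabla g|^2=\sum_l\sigma_l^2x_l^2(1-x_l)^2(\partial_{x_l}g)^2,$$
the term $l=j$ has degree $2d+2$ in $x_j$. The other terms, and $g^2$, have degree at most $2d$. If $j\to i$, this applies to one of $\zeta_i,\lambda_i,\eta_i$. It also gives $G_i^-\ne0$ when $\eta_i$ is nonconstant. When $\eta_i$ is constant, $G_i^-=-\sigma_i^2\eta_i^2\neq0$.

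(b) Drop the index $i$. The first formula follows from $\partial_z\psi=b/\sigma^2-x+\frac12$. Let $H$ and $\tilde\nabla$ be the parts of $L$ and $\nabla$ that differentiate in the other variables. Then
$$
e^\psi Me^{-\psi}=H-\tilde\nabla\psi\cdot\tilde\nabla-(H\psi)+\tfrac12|\tilde\nabla\psi|^2-\tfrac12\big(b^2/\sigma^2+\partial_zb\big).
$$
The coefficients of $H$ are polynomial in $x$, and $x^au^{\pm1}$ is a linear combination of $u^{\pm1}$ and powers of $x$. Expanding gives (4.1). ∎

Up to a function of $r$ alone, $\varphi$ equals $\psi_0-\psi_0|_{r=0}$. Thus $A(r)$ is the conjugate of (4.1), for $i=0$, by a function of $\xi$. It therefore has the same form, with the same $G_0^0,G_0^\pm$.

This already yields
$$\sigma_0=\sigma_0'.\tag{4.2}$$
Suppose instead that $\sigma_0>\sigma_0'$. The function $u_0^{-2}=\kappa^{-2}e^{2\sigma_0r}$ then grows faster, as $r\to\infty$, than the finitely many other functions of $r$ in $A(r)$ and $A'(r)$. So it is not in their span. All these functions are analytic, and hence some finite combination of Taylor coefficients isolates it:
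$$\sum_ka_kA_k=G_0^-,\qquad\sum_ka_kA_k'=0.$$
Theorem 3.3 gives $\omega((G_0^-)^2)=0$, which contradicts (3.2) and Lemma 4.1(a).

By (4.2) the two models share the variable $u=e^{-\sigma_0r}$, and $x_0=1/(1+\kappa u)$, $x_0'=1/(1+\kappa'u)$. Let $\mathcal A$ be the algebra of pairs of operators generated by $(L,L')$ and the pairs $(a,a)$ with $a\in\mathbb R(u)$. Let $\mathcal O\subset\mathcal A$ consist of the pairs $(g,g')$ in which both entries are multiplication operators. Applying these to $1$ shows that $g\in\mathbb R(u)[\xi]$ and $g'\in\mathbb R(u)[\xi']$.

**Lemma 4.2** (*Transfer*). *If $(g,g')\in\mathcal O$, then $g=0$ if and only if $g'=0$.*

*Proof.* The pair is a noncommutative polynomial in the generators. Conjugate it as in (3.1), which leaves $g$ and $g'$ unchanged. Move all $\partial_r$ to the right, and let the result act on functions of $\xi$ alone. This expresses multiplication by $g(r,\cdot)$ as a sum of products of derivatives of $A(r)$, with coefficients in $\mathbb R(u)$. The same expression in $A'(r)$ gives $g'(r,\cdot)$.

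The $l$th Laurent coefficients $g_l,g_l'$ at $r=0$ are therefore given by one and the same polynomial in the $A_k$ and in the $A_k'$, respectively. By Theorem 3.3, $\omega(g_l^2)=\omega'(g_l'^2)$ for every $l$. Now use (3.2). ∎

### 4.2. Matching the hidden nodes

By Lemma 4.2, $\mathcal O$ is an integral domain and both projections are injective on it. Let $K_0$ be its field of fractions. Since $[[L,g],\tilde g]=\nabla g\cdot\nabla\tilde g$, both $\mathcal O$ and $K_0$ are closed under taking scalar products of gradients.

Let $S$ consist of $0$ and all $j\ge1$ such that $g$ depends on $x_j$ for some $(g,g')\in\mathcal O$. Put $K=\mathbb R(x_j:j\in S)$, and define $S'$ and $K'$ likewise. Through the two projections, $K_0$ is a subfield of both $K$ and $K'$.

**Lemma 4.3** (*Finiteness*). *The fields $K$ and $K'$ are finite extensions of $K_0$.*

*Proof.* As $u\in K_0$, it suffices by symmetry to show that $x_j$ is algebraic over $K_0$ for $j\in S\setminus\{0\}$. Put $t=y_j-\mathrm i\pi/\sigma_j$, so that $1/x_j=1-e^{-\sigma_jt}$. Expand the elements of $K$ as formal Laurent series in $t$, with coefficients rational in the other variables.

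Some $g$ from $\mathcal O$ has degree $d\ge1$ in $x_j$. Then $g=at^{-d}(1+O(t))$ with $a\ne0$, and so
$$
g_3:=d^2g^2/(\nabla g\cdot\nabla g)=t^2+O(t^3)
$$
belongs to $K_0$. Suppose that $g_m=t^2+a_mt^m+O(t^{m+1})\in K_0$ for some $m\ge3$. Derivatives in the other variables contribute only $O(t^{2m})$ to $\nabla g_m\cdot\nabla g_m$. Hence $\frac14\nabla g_m\cdot\nabla g_m=t^2+ma_mt^m+O(t^{m+1})$, and
$$
g_{m+1}:=\frac{mg_m-\frac14\nabla g_m\cdot\nabla g_m}{m-1}=t^2+O(t^{m+1})
$$
also belongs to $K_0$. Thus $t^2$ is a $t$-adic limit of elements of $K_0$.

A derivation of $K$ that vanishes on $K_0$ has the form $\sum_{l\in S}e_l\partial_{y_l}$ with $e_l\in K$. It extends continuously to Laurent series and so annihilates $t^2$. This gives $e_j=0$. In characteristic zero, an element annihilated by all derivations over $K_0$ is algebraic over $K_0$. ∎

**Lemma 4.4** (*Rigidity*). *Let $\tau$ be a $K_0$-embedding of $K'$ into an algebraic closure of $K$. There is a bijection $j\mapsto j'$ from $S\setminus\{0\}$ to $S'\setminus\{0\}$ such that*
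$$\tau(x'_{j'})\in\{x_j,1-x_j\},\qquad\sigma'_{j'}=\sigma_j.$$
*The same holds for $K_0$-embeddings of $K$ itself.*

*Proof.* By Lemma 4.3, $|S|$ and $|S'|$ both equal the transcendence degree of $K_0$. The field generated by $K$ and $\tau(K')$ is finite over $K$. By choosing a branch of a primitive element, we realize it as a field of meromorphic functions of $y$ on a small ball in $\mathbb C^S$. On a smaller ball, the images of the hidden coordinates are holomorphic and avoid $0$ and $1$. Taking logits gives a holomorphic map $T$ into $\mathbb C^{S'}$ with
$$
r\circ T=r,\qquad g'\circ T=g\quad\text{for all }(g,g')\in\mathcal O.\tag{4.3}
$$

Choose a transcendence basis of $K_0$ from $\mathcal O$. Let $J$ and $J'$ be its Jacobian matrices in $y$ and $y'$, so that $J$ is generically invertible. The chain rule gives $J=(J'\circ T)\,dT$. Scalar products of gradients are paired in $\mathcal O$, so also $JJ^\top=(J'J'^\top)\circ T$. Hence $dT$ is a complex orthogonal matrix. The array $\partial_a\partial_bT\cdot\partial_lT$ is then symmetric in $(a,b)$ and antisymmetric in $(b,l)$, which forces it to vanish. So $T$ is affine and invertible, and (4.3) holds for meromorphic functions on all of $\mathbb C^S$.

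Apart from hyperplanes $r=\text{const}$, the polar set of $g\in\mathbb R(u)[\xi]$ consists of the hyperplanes
$$z_j\in\mathrm i\pi(2\mathbb Z+1)$$
for exactly those $j\ge1$ on which $g$ depends. By (4.3), $T$ maps the union of these hyperplanes over $S\setminus\{0\}$ onto the corresponding union over $S'\setminus\{0\}$. It preserves parallelism, which gives the bijection $j\mapsto j'$. Moreover, $z'_{j'}\circ T$ is an affine function of $z_j$ that maps $\mathrm i\pi(2\mathbb Z+1)$ onto itself. It is therefore $\pm z_j$ modulo $2\pi\mathrm i$, and $\tau(x'_{j'})$ is $x_j$ or $1-x_j$. Orthogonality gives $\sigma'_{j'}=\sigma_j$. The argument for $K$ is identical. ∎

It follows that $K/K_0$ is a Galois extension. Its group $\mathfrak G$ consists of relabelings and flips that preserve the noise levels. Also, after relabeling and flipping the second model, we may and do assume that
$$
S'=S,\qquad\sigma_j'=\sigma_j\ \ (j\in S),\qquad g'=g\ \text{ for all }(g,g')\in\mathcal O.
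$$

The group $\mathfrak G$ may be nontrivial, as it is for symmetric networks. The next lemma lets us work with individual coordinates nonetheless. Applying each $\tau\in\mathfrak G$ to both models gives $2|\mathfrak G|$ models, which share the variables $y_j$, $j\in S$. Let $\mathcal B$ be the algebra generated by the tuple $\mathbf L$ of their generators and by the constant tuples with entry in $K$.

**Lemma 4.5** (*Descent*). *If all entries of an element of $\mathcal B$ are multiplication operators, then they are all the same element of $K$.*

*Proof.* Let $\mathfrak G$ act on operators by change of variables. For $a\in\mathcal A$ put $\hat a=(\tau a)_{\tau\in\mathfrak G}$. If $a\in\mathcal O$, this is a constant tuple.

Let $(g_l)$ be a transcendence basis of $K_0$ taken from $\mathcal O$. Every $e\in K$ is algebraic over $\mathbb R(g_l)_l$, so its partial derivatives $e_l,e_{lm}$ with respect to this basis lie in $K$. In each of the models the chain rule reads
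$$
[L,e]=\sum_le_l\,[L,g_l]+\tfrac12\sum_{l,m}e_{lm}\,\nabla g_l\cdot\nabla g_m .
$$
Therefore the left $K$-span of the $\hat a$ is stable under left multiplication by $\mathbf L$, and so equals $\mathcal B$.

Fix a basis $(k_m)$ of $K$ over $K_0$, and let $\mathbf b\in\mathcal B$. Clearing denominators, we can write $g\mathbf b=\sum_mk_m\hat a_m$ with $0\ne g\in\mathcal O$ and $a_m\in\mathcal A$. Suppose that all entries of $\mathbf b$ are multiplication operators. Then $\sum_m\tau^{-1}(k_m)\,a_m$ is a pair of multiplication operators for every $\tau$. The square matrix $(\tau^{-1}k_m)_{\tau,m}$ is invertible, by the linear independence of field automorphisms. Hence every $a_m$ lies in $\mathcal O$, and the claim follows. ∎

### 4.3. Sharp binary measurements

**Theorem 4.6** (*Identifiability*). *The stationary records $(\mathbf 1_{X_0(t)\ge c})_{t\ge0}$ and $(\mathbf 1_{X_0'(t)\ge c'})_{t\ge0}$ of two models have the same law if and only if the models are equivalent and $c=c'$.*

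*Proof.* Sufficiency is clear. For necessity we pass to the reduced models and use the setting above.

*Step 1: every node lies in $S$.* Fix $i\in S$ and put $v=e^{-\sigma_iy_i}\in K$. Since
$$[L,v]=-\sigma_iv\,(D_i-\sigma_i/2),$$
the tuples formed by $D_i$ and by $M_i$ belong to $\mathcal B$.

In each of the $2|\mathfrak G|$ models, $u_i$ is a positive multiple of $v$, and $x_i=1/(1+u_i)$. Choose a polynomial $q(v)$ with $q(0)\ne0$ that clears the denominators of all powers $x_i^a$ occurring in the remainders $R_i$ of these models. Let $d$ be its degree. Then $qR_i$ is a combination of the functions $v^l$ and $z_iv^l$ with $-1\le l\le d+1$, with operator coefficients. These functions are annihilated by $Q(\partial_{z_i})$, where
$$Q(t)=\prod_{l=-1}^{d+1}(t+l)^2.$$
For $l$ in the same range, $Q(\partial_{z_i})(z_i^2v^l)=Q''(-l)v^l\ne0$. The functions $v^{d+2}$ and $v^{-2}$ are mapped to nonzero multiples of themselves.

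Let $\mathfrak d=\sigma_i^{-1}[D_i,\,\cdot\,]$. On operators without $z_i$-derivatives, conjugation by $e^{\psi_i}$ turns $\mathfrak d$ into differentiation of the coefficients in $z_i$, by Lemma 4.1(b). Thus, in each model,
$$
Q(\mathfrak d)(qM_i)=\tilde q(v)\,G_i^0+a_+v^{d+2}G_i^++a_-v^{-2}G_i^-,
$$
where $a_\pm\ne0$ and $\tilde q$ is a nonzero polynomial of degree $d$. The left sides form an element of $\mathcal B$, and the right sides are multiplication operators. By Lemma 4.5 they lie in $K$.

The functions $\tilde q,v^{d+2},v^{-2}$ are linearly independent, and $G_i^0,G_i^\pm$ do not depend on $v$. So none of $G_i^0,G_i^\pm$ depends on a node outside $S$. By Lemma 4.1(a), $j\to i$ implies $j\in S$ in both models. As the models are reduced and $0\in S$, the set $S$ contains all nodes of both.

*Step 2: the drifts agree.* The operators
$$
[D_i,D_j]=\partial_{y_i}B_j-\partial_{y_j}B_i,\qquad L-\tfrac12\sum_iD_i^2=-\tfrac12\big(|B|^2+\operatorname{div}B\big)
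$$
are multiplications in every model. By Lemma 4.5 they are the same for $B$ and $B'$. The first identity gives $B'=B+\nabla\chi$ for a smooth function $\chi$ on $\mathbb R^{n+1}$. The second then gives
$$2B\cdot\nabla\chi+|\nabla\chi|^2+\Delta\chi=0,$$
that is, $Le^\chi=0$. So $e^{\chi(y(t))}$ is a positive local martingale and converges almost surely. By Lemma 2.1 the process visits every ball at arbitrarily late times. Hence $\chi$ is constant and $B=B'$.

*Step 3: the thresholds agree.* By (2.3), $B_0$ is a rational function of $u$ with exactly one pole in $\mathbb C\setminus\{0\}$, namely $u=-1/\kappa$. Thus $\kappa=\kappa'$ and $c=c'$. The maps from $y$ to $x$ now coincide, and so $f=f'$. ∎

### 4.4. Discrete sampling with an unknown test

**Theorem 4.7** (*Identifiability of network and test*). *Fix an irregular sampling scheme. Two models with tests $s$ and $s'$ give the same law to $(t_k,Y_k)_{k\ge0}$ if and only if they are equivalent and $s=s'$ almost everywhere.*

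*Proof.* Only necessity needs proof. The correlation functions agree for almost all gap vectors. By continuity they agree whenever each gap is a positive point of the support. By Proposition 2.2 and the identity theorem, applied to one variable at a time, they agree on $(0,\infty)^m$.

The process $s(X_0(t))$ is continuous in probability, because $s$ has countably many jumps and $X_0(t)$ has a density. Letting some gaps tend to zero, we find that $s(X_0(\cdot))$ and $s'(X_0'(\cdot))$ have the same joint moments. Being bounded, they have the same law.

Choose $a$ with $0<\mathbb P(s(X_0)>a)<1$. Up to endpoints, $\{s>a\}=(c,1)$ and $\{s'>a\}=(c',1)$ for some $c,c'\in(0,1)$. The corresponding sharp records have the same law, so the models are equivalent by Theorem 4.6. Finally, $s$ and $s'$ are nondecreasing and have the same distribution under one law with positive density. Hence they agree almost everywhere. ∎

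## 5. Convergence of the exact posterior

Consider a parametric family $\Theta$ with the sharp test, and data $\mathcal D_N=(t_k,Y_k)_{k\le N}$ generated by $\theta_0$. Let $[\theta_0]$ be the set of parameters with an equivalent model and the same threshold. Distances are Euclidean and truncated at $1$, and equal $1$ between different components. Let the prior $\Pi$ have compact support $\mathcal K\subset\Theta$, and suppose that $\Pi(|\theta-\theta_0|\le\delta)\ge\delta^{C_0}$ for some $C_0$ and all small $\delta$. Put $\delta_N=\sqrt{\log N/N}$.

**Theorem 5.1** (*Posterior contraction*).

*(i) Under irregular sampling, for every $\theta_0$ there are $a\in(0,1]$ and $M<\infty$ such that*
$$
\Pi\big(\operatorname{dist}(\theta,[\theta_0])>M\delta_N^{\,a}\ \big|\ \mathcal D_N\big)\to0\quad\text{in probability}.
$$

*(ii) Suppose that $\Theta$ is connected and consists of reduced models. Then one may take $a=1$ for Lebesgue almost every $\theta_0$. For these $\theta_0$, the conclusion with $a=1$ also holds on every uniform grid $t_k=kh$ with $0<h<h_0(\theta_0,\mathcal K)$.*

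*Proof.* We establish a stability estimate and then use the testing method of [12].

*Step 1: stability.* A *statistic* $F$ is a product of some of $Y_0,\dots,Y_m$, multiplied by the indicator that the first $m$ gaps lie in given compact subintervals of $(0,\infty)$. Its mean $p_F(\theta)$ is analytic, by Proposition 2.2. We claim that some finite set of statistics satisfies
$$
\max_F|p_F(\theta)-p_F(\theta_0)|\ge C^{-1}\operatorname{dist}(\theta,[\theta_0])^{1/a},\qquad\theta\in\mathcal K.\tag{5.1}
$$

In case (i), the common zero set of all the functions $p_F-p_F(\theta_0)$ is $[\theta_0]$, by Theorem 4.7. Cover $\mathcal K$ by the interiors of finitely many closed balls in $\Theta$. The ring of germs of analytic functions along a compact semianalytic set is Noetherian [10]. So finitely many of these functions have the same common zeros on the balls. Łojasiewicz's inequality [4] says that, on compact sets, the modulus of an analytic function is at least a constant times a power of the distance to its zero set. Applied to the sum of squares, it gives (5.1).

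In case (ii) all classes $[\theta]$ are finite. Consider either the collection of all $p_F$ under irregular sampling, or the collection of all functions $\theta\mapsto\mathcal C_\theta(h_1,\dots,h_m)$. Each collection separates the classes. Its differentials must have full rank somewhere. Otherwise the constant rank theorem, applied at a point of maximal rank, would give a curve inside a single class.

By analyticity the rank is full outside a null set $Z$. There are finitely many relabelings and flips, and they act linearly on the coefficients. So for almost every $\theta_0$ the class $[\theta_0]$ avoids $Z$. Finitely many functions then give (5.1) with $a=1$ near each point of $[\theta_0]$. By compactness, finitely many more handle the rest of $\mathcal K$.

For the correlation functions, this inequality survives small changes of the times $h_j$. Indeed, the resulting change in each function is small in $C^1$ and constant on $[\theta_0]$. We may thus move the times onto any sufficiently fine grid, where the correlation functions are means of statistics.

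*Step 2: a test.* By Lemma 2.1, the chain formed by a fixed number of consecutive states and gaps satisfies Doeblin's condition, uniformly on $\mathcal K$. For such a chain, an average of $N$ bounded observations deviates from its mean by more than $\delta$ with probability at most $2e^{-N\delta^2/C}$, once $N\delta\ge C$ [13].

Let $\bar F$ denote the average of the shifts of $F$ along $\mathcal D_N$. For a constant $\Lambda$, put
$$\Omega_N=\Big\{\max_F|\bar F-p_F(\theta_0)|\le\Lambda\delta_N\Big\}.$$
Then $\mathbb P_{\theta_0}(\Omega_N)\to1$. By (5.1), for a suitable $M=M(\Lambda)$ we have $\mathbb P_\theta(\Omega_N)\le CN^{-\Lambda^2/C}$ on the set
$$V_N=\{\theta\in\mathcal K:\operatorname{dist}(\theta,[\theta_0])>M\delta_N^a\}.$$

*Step 3: the marginal likelihood.* In the coordinates $y$, all models near $\theta_0$ have unit noise and the same test $\mathbf 1_{r\ge0}$. The exponential moments of Lemma 2.1 give $\|B_\theta-B_{\theta_0}\|_{L^2(\mu_{\theta_0})}\le C|\theta-\theta_0|$. By Girsanov's theorem and Pinsker's inequality, the two path laws on $[0,t]$, both started from $\mu_{\theta_0}$, differ by at most $C\sqrt t\,|\theta-\theta_0|$ in total variation. Lemma 2.1 then gives, for every $t$,
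$$\|\mu_\theta-\mu_{\theta_0}\|_{TV}\le Ce^{-t/C}+C\sqrt t\,|\theta-\theta_0|.$$

Since $\mathbb E\,t_N=O(N)$, the laws of $\mathcal D_N$ under $\theta$ and $\theta_0$ differ by $o(1)$ in total variation, uniformly for $|\theta-\theta_0|\le1/N$. Let $\mathcal L_N(\theta)$ be the likelihood ratio against $\theta_0$. By Markov's inequality and the assumption on the prior, $\int\mathcal L_N\,d\Pi\ge\frac12N^{-C_0}$ with probability tending to one. On the other hand, Step 2 gives
$$\mathbb E_{\theta_0}\Big[\mathbf 1_{\Omega_N}\int_{V_N}\mathcal L_N\,d\Pi\Big]\le CN^{-\Lambda^2/C}.$$
Choosing $\Lambda^2>CC_0$ completes the proof. ∎

## 6. Illustrations

We spell out the result for the SIS-model and compare it with what the linear noise approximation predicts.

### 6.1. The SIS-model with contacts and movements

**Corollary 6.1** (*SIS networks*). *Consider the models (2.2) of all sizes with $\beta_{ii}>0$, observed under irregular sampling. The law of the sentinel's bits determines the test almost everywhere, and the number of upstream nodes. Up to relabeling of the hidden nodes, it determines every $\alpha_i,\gamma_i,\sigma_i,\beta_{ij}$ and $m_{ij}$ of the reduced model.*

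*Proof.* The coefficient of $x_j^2$ in $f_j$ is $-\beta_{jj}<0$. Flipping node $j$ reverses its sign, while other flips leave it unchanged. So no flips occur in Theorem 4.7. For $j\ne i$, the coefficients of $x_ix_j$ and $x_j$ in $f_i$ give $\beta_{ij}$ and $m_{ij}$. The constant term gives $\alpha_i$, and the coefficient of $x_i$ then gives $\gamma_i$. ∎

In particular, every reproduction number computed from the upstream rates is identifiable.

### 6.2. The linear noise approximation

Linearize a network of $d$ nodes around a stable equilibrium. The sentinel becomes a stationary Gaussian process whose autocorrelation solves a linear differential equation of order $d$ with constant coefficients. The law of the sharp record then depends on at most $2d$ numbers. These are the $d$ coefficients of the equation, $d-1$ initial derivatives, and the standardized threshold. For $d=1$ they correspond to the two combinations found in [5].

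The SIS-model on the complete directed graph has $d^2+3d+1$ parameters, counting $c$, even without movements. A continuous map from an open set of this dimension into $\mathbb R^{2d}$ is never injective. So the linearized model is not identifiable on any open set of parameters, whereas the nonlinear model is identifiable everywhere. Within the class (2.1), the unidentified directions and the unresolved threshold of the linear theory are caused by the linearization.

## 7. Conclusions

For the network diffusions (2.1), the law of a binary record at one node determines exactly as much as the law of that node's exact prevalence. Both determine the entire upstream network. The binary record also determines the test, and for a sharp test the exact posterior recovers the upstream network at a polynomial rate.

The results have several limits. They assume endemic conditions and the logistic noise in (2.1), so demographic noise and discrete-state Markov chains are not covered. On uniform grids we have treated only fine grids and almost every parameter. The constants in Theorem 5.1 are not explicit, and we expect them to be very large for weak noise or remote nodes, where the Gaussian approximation is accurate. How the required amount of data grows with the distance from the sentinel remains open.
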